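\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Quantitative isoperimetry for radial log-convex measures]{Quantitative isoperimetric inequalities for a class of radial log-convex probability measures on $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For symmetric log-convex probability measures on the line, under a non-degeneracy assumption, Feo, Posteraro and Roberto showed that a set of measure $p\le 1/2$ and asymmetry $\lambda$ has isoperimetric deficit at least $c(p)[(1-\lambda)^2+(1-2p)]\lambda^2$. We prove such an inequality in every dimension $n\geq2$, with the optimal dependence on $p$, for a class of radial log-convex measures. The class contains the densities proportional to $(1+|x|)^{-n-\alpha}$, $\alpha>0$, and to $e^{-|x|^b}$, $0<b<1$. The inequality holds for small $p$ in the whole class. It holds for all $p\le1/2$ under an explicit condition, satisfied for instance if $\alpha\le 3n-6$ or $b\le 1-2/\sqrt n$. In the same ranges we identify the extremal sets. On the line we obtain an explicit estimate that needs no smoothness or non-degeneracy assumption.
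\end{abstract}

\maketitle

\section{Introduction}

Once the extremal sets of an isoperimetric problem are known, one may ask whether a set of almost minimal perimeter has to be close to one of them. The excess of perimeter is called the \emph{deficit} $\delta(E)$, and the measure of the symmetric difference with an extremal set is called the \emph{asymmetry} $\lambda(E)$. For the Gaussian measure, whose extremal sets are half-spaces, the first estimates of $\lambda$ in terms of $\delta$ are due to Cianchi, Fusco, Maggi and Pratelli \cite{CFMP}. Barchiesi, Brancolini and Julin \cite{BBJ} later proved $\delta\geq c\lambda^2$ with $c$ depending only on the measure of the set. Symmetric log-concave measures on the line were treated by de Castro \cite{dC}.

Heavy tails lead to a different picture. For a symmetric strictly log-convex probability measure on the line, the extremal set of measure $p<1/2$ is the complement of a centered interval \cite{BH,FPR}. At $p=1/2$ the interval itself is extremal too. The main theorem of Feo, Posteraro and Roberto \cite[Section 4.2]{FPR} states that, under smoothness and non-degeneracy assumptions, sets of measure $p\le1/2$ satisfy
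\begin{equation}\label{eq:FPR}
\delta(E)\geq c(p)\,\big[(1-\lambda)^2+(1-2p)\big]\lambda^2 .
\end{equation}
The bracket accounts for the second extremal set and cannot be removed. The proof moves intervals along the line and is specific to dimension one.

\medskip

This paper extends \eqref{eq:FPR} to measures $d\mu=f(|x|)\,dx$ on $\R^n$, $n\geq2$, with $\log f$ convex. We assume that $-rf'(r)/f(r)$ is concave and satisfies a growth bound with two parameters (Definition \ref{def:F}). Let $R_p$ be the radius with $\mu(|x|>R_p)=p$, and measure deficit and asymmetry with respect to $\{|x|>R_p\}$. Our main result (Theorem \ref{th:main}) is
\begin{equation}\label{eq:intro}
\delta(E)\geq \frac{c}{pR_p}\,\big[(1-\lambda)^2+(1-2p)\big]\lambda^2 ,\qquad 0<p\le p_0,
\end{equation}
where $c,p_0>0$ depend only on $\mu$. When the two parameters satisfy an explicit inequality, $p_0=1/2$. The exponent of $\lambda$, the bracket and the coefficient $1/(pR_p)$ are all of optimal order (Proposition \ref{prop:sharp}).

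The result applies to all generalized Cauchy densities $f\propto(1+r)^{-n-\alpha}$, $\alpha>0$, and all sub-exponential densities $f\propto e^{-r^b}$, $0<b<1$. We obtain $p_0=1/2$ whenever
\begin{equation}\label{eq:ranges}
\alpha\le\max\Big\{\frac12,\ 3n-6,\ \frac{(n-1)\sqrt n}{2}-n\Big\},
\qquad\text{respectively}\qquad
b\le\max\Big\{\frac18,\ 1-\frac2{\sqrt n}\Big\}.
\end{equation}
Thus every fixed $\alpha$ or $b$ is fully covered in large dimension. We do not claim that these ranges are optimal. Some assumption beyond log-convexity is needed, however: for $n\geq2$ an annulus can have less perimeter than both the centered ball and the ball complement of the same measure (Section \ref{sec:example}).

We have not found the extremal sets of these measures in the literature, and we determine them first, in the same range of $p$ (Section \ref{sec:iso}). The method is to bound the perimeter from below by a concave function of an auxiliary volume, which gives more weight to points near the origin. The same bound yields \eqref{eq:intro}, and the bracket comes from its invariance under complementation (Section \ref{sec:quant}). On the line this approach gives a short proof of a stronger form of \eqref{eq:FPR}, with no smoothness assumption (Theorem \ref{th:line}). Functional consequences are given in Section \ref{sec:fun}.

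\medskip

Several other works are close to ours. For smooth radial log-convex densities, which are non-decreasing and have infinite mass, centered balls are extremal by a theorem of Chambers \cite{Ch}. Fusco and La Manna \cite{FL} proved the corresponding quadratic stability estimate, with a constant depending on the radius. Our densities decrease and have a cusp at the origin, so these results do not apply. Kolesnikov and Zhdanov \cite{KZ} studied the densities $e^{-r^b}$, $b\geq1$, in the plane numerically. They also treated large balls for increasing densities by the divergence theorem, and our argument for small $p$ is a variant of theirs. Howe \cite{Ho} obtained spheres as minimizers under convexity assumptions on their area as a function of the enclosed volume. In our class this function is convex only in the tail. For products of heavy-tailed measures, estimates on the isoperimetric profile can be found in \cite{CGGR}.

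\section{Radial log-convex measures: definition and first properties}

In this section we define the class of measures, check the two examples and collect some elementary facts.

\begin{definition}[Radial log-convex measure]
A probability measure $d\mu=f(|x|)\,dx$ on $\R^n$, $n\geq1$, is \emph{radial log-convex} if $f$ is positive and continuous on $[0,\infty)$ and $\log f$ is convex.
\end{definition}

Integrability forces $f$ to decrease, and therefore $r^nf(r)\to0$ as $r\to\infty$. The perimeter of a Borel set is $P(E)=\int_{\partial^ME}f(|x|)\,d\mathcal H^{n-1}$, where $\partial^ME$ is the essential boundary. We refer to \cite{AFP,Ma} for sets of finite perimeter, and we identify sets that differ by a null set. The density of $|x|$ under $\mu$ is
$m(r)=\mathcal H^{n-1}(S^{n-1})\,r^{n-1}f(r)$. For $t\in(0,1]$ we define $R_t$, $H_t$ and $j(t)$ by
\[
H_t=\{|x|>R_t\},\qquad \mu(H_t)=t,\qquad j(t)=P(H_t)=m(R_t),
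\]
where $j(1)$ is understood as $m(0)$, and we set $j(0)=0$. When $f$ is of class $C^2$ on $(0,\infty)$ we write
\[
W=-\log m,\qquad w=rW'=-\frac{rf'}{f}-(n-1),\qquad q=w-rw'=-r^2W''.
\]
For $n\geq2$ let $c_n=\sqrt2\,\Gamma(\frac n2)/\Gamma(\frac{n-1}2)$, the mean norm of a standard Gaussian vector in $\R^{n-1}$. Jensen's inequality and Watson's inequality $\Gamma(x+1)>\sqrt{x+1/4}\,\Gamma(x+1/2)$, $x\geq0$ (see \cite{Wa}), give
\begin{equation}\label{eq:cn}
n-\tfrac32<c_n^2\le n-1 .
\end{equation}

\begin{definition}[The set $\mathcal F_n(a,\beta)$]\label{def:F}
Let $n\geq2$, $a>0$ and $0<\beta<1$. A radial log-convex probability measure belongs to $\mathcal F_n(a,\beta)$ if $f\in C^2(0,\infty)$, the function $w$ is concave, and
\begin{equation}\label{eq:growth}
rw'(r)\le a^2+\beta|w(r)|\qquad\text{for all } r>0 .
\end{equation}
The pair $(a,\beta)$ is \emph{admissible} if $a<c_n$ and $c_n\beta^2\le a(c_n-a)^2$.
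\end{definition}

\begin{proposition}\label{prop:ex}
Let $n\geq 2$. Each of the measures with $f\propto(1+r)^{-n-\alpha}$, $\alpha>0$, or $f\propto e^{-r^b}$, $0<b<1$, belongs to some $\mathcal F_n(a,\beta)$. Under \eqref{eq:ranges} the pair $(a,\beta)$ can be chosen admissible.
\end{proposition}

\begin{proof}
Write $d=n-1$. If $f\propto e^{-r^b}$, then $w=br^b-d$ is concave and $rw'=bd+bw$. So we can take $(a,\beta)=(\sqrt{bd},b)$. Suppose that $b\le b_n:=c_n^2/(1+\sqrt d)^2$. Then $c_n-a\geq\sqrt b$ and $a\geq\sqrt b\,c_n$, so the pair is admissible. By \eqref{eq:cn}, $b_n\geq(d-\frac12)/(1+\sqrt d)^2$. This is at least $1/8$, and at least $1-2/(1+\sqrt d)\geq1-2/\sqrt n$.

If $f\propto(1+r)^{-n-\alpha}$, then $k:=w+d=(n+\alpha)r/(1+r)$ is concave and
\[
rw'=k-\frac{k^2}{n+\alpha}\le\frac{n+\alpha}4 .
\]
We can take $a=\frac12\sqrt{n+\alpha}$ and any $\beta$. If $n+\alpha<4c_n^2$, this pair is admissible for small $\beta$. Since $c_2^2=2/\pi$, this covers $\alpha\le\max\{\frac12,3n-6\}$. If $n+\alpha\geq4c_n^2$, then $u:=d/(n+\alpha)\le1/2$. Bounding the parabola by its tangent at $k=d$ gives $rw'\le d(1-u)+(1-2u)w\le bd+b|w|$ with $b=1-u$. By the first part, $(\sqrt{bd},b)$ is admissible when $u\geq2/\sqrt n$.
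\end{proof}

From now on $c$ and $C$ denote positive constants that depend only on $\mu$ and on fixed parameters, never on a set or on its measure. We write $X\asymp Y$ for $cY\le X\le CY$.

\begin{lemma}\label{lem:basic}
Let $\mu\in\mathcal F_n(a,\beta)$.
\begin{enumerate}[(i)]
\item The functions $w$ and $q$ are non-decreasing, $w(0^+)=1-n$ and $w(\infty)>1$. Moreover $w$ has a unique zero $r_*$, and $q(r_*)<0$.
\item There exist $r_2>r_*$ and $\theta>0$ such that $q\geq\theta w$ on $[r_2,\infty)$.
\item Fix $r_1>r_*$. Then $R_t\,j(t)\asymp t\,w(R_t)$ for all $t$ with $R_t\geq r_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $k=-rf'/f$ is concave and non-negative on $(0,\infty)$, hence non-decreasing. By log-convexity $k(r)\le\log(f(0)/f(r))$, so $k(0^+)=0$. Since $r^nf(r)\to0$, we have $k(\infty)>n$. Concavity now shows that $w$ has a unique zero, at which $w'>0$. Finally $q(r)$ is the value at $0$ of the tangent to $w$ at $r$, so it is non-decreasing.

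(ii) On $(r_*,\infty)$, inequality \eqref{eq:growth} reads $(1-\beta)w\le q+a^2$. If $q\le0$ everywhere, then $w/r$ is non-decreasing and $w$ is unbounded, which contradicts this inequality. So $q\geq q(r_2)>0$ on some $[r_2,\infty)$, and there $w\le Cq$.

(iii) With $r=R_t$,
\[
\frac{t}{rm(r)}=\int_0^\infty\exp\Big(u-\int_0^uw(re^v)\,dv\Big)du .
\]
For large $r$ the right-hand side is at most $1/(w(r)-1)\le C/w(r)$. On bounded ranges of $r$ such a bound holds by continuity. Conversely, $w\geq w(r_1)>0$ and $rw'\le Cw$ on $[r_1,\infty)$, so $w(re^v)\le Cw(r)$ for $0\le v\le1$. The integral over $[0,1]$ is therefore at least $c/w(r)$.
\end{proof}

In particular $m$ increases on $(0,r_*)$, decreases on $(r_*,\infty)$, and tends to $0$ at both ends. We set $m_*=m(r_*)$.

\section{Isoperimetric inequality}\label{sec:iso}

We first solve a weighted problem in the plane, in which a Gaussian variable plays the role of the angle. We then compare $\mu$ with this model. Throughout, $\gamma$ is the standard Gaussian measure on $\R$, with density $\varphi$ and distribution function $\Phi$, and $I=\varphi\circ\Phi^{-1}$.

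\subsection{A model problem in the plane}

Given $a>0$ and $0<\beta<1$, set
\[
\rho(z)=1+\beta|z|,\qquad U(z)=\int_0^z\frac{a^2y}{\rho(y)}\,dy,\qquad T=\int_\R e^{-U}.
\]
The function $U$ is even, $U''=a^2/\rho^2$ and $|U'|\le a^2/\beta$. Define $\Psi$ on $[0,T]$ by $\Psi(0)=\Psi(T)=0$ and by $\Psi(t)=e^{-U(z)}$ for $t=\int_z^\infty e^{-U}$. Then
\begin{equation}\label{eq:Psi}
\Psi'(t)=\frac{a^2z}{\rho(z)},\qquad \Psi(t)\Psi''(t)=-\frac{a^2}{\rho(z)^2}.
\end{equation}
So $\Psi$ is continuous, strictly concave and symmetric about $T/2$.

On the plane with coordinates $(z,x)$ let $d\nu=e^{-U(z)}\varphi(x)\,dz\,dx$. For a set $G$ of locally finite perimeter, with inner unit normal $(N_z,N_x)$, let
\[
\mathcal P(G)=\int_{\partial^*G}\sqrt{N_z^2+c_n^2N_x^2/\rho(z)^2}\;e^{-U(z)}\varphi(x)\,d\mathcal H^1 .
\]

\begin{proposition}\label{prop:model}
If $(a,\beta)$ is admissible, then $\mathcal P(G)\geq\Psi(\nu(G))$ for every such $G$.
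\end{proposition}

Comparing an isoperimetric profile with a candidate through the second variation is a classical method; see \cite{Ro,Mi} for Gaussian settings. Testing minimizers with Gaussian translations and estimating moments on their boundary are ideas used in \cite{BBJ,BJ}. Below we average the translations as in Mehler's formula, so that no regularity theory is needed.

\begin{proof}
Suppose that the inequality fails. The functional $\mathcal P(G)-\Psi(\nu(G))$ has a minimizer $G$. Indeed, a minimizing sequence has locally bounded Euclidean perimeter. A subsequence converges in $L^1_{\rm loc}$, hence in $L^1(\nu)$, and $\mathcal P$ is lower semicontinuous \cite[Theorems 3.39 and 2.38]{AFP}.

The minimum is negative, so $t_0=\nu(G)$ lies in $(0,T)$. Passing to the complement if necessary, we have $t_0=\int_{z_0}^\infty e^{-U}$ with $z_0\geq0$. Put $\rho_0=\rho(z_0)$. Let $\Lambda$ be the measure on $\partial^*G$ whose density with respect to $\mathcal H^1$ is the integrand of $\mathcal P(G)$. Thus
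\begin{equation}\label{eq:neg}
\Lambda(\R^2)<\Psi(t_0).
\end{equation}
Let $(A,B)$ be the unit vector in the direction of $(N_z,c_nN_x/\rho)$.

\textit{Step 1: $\int B^2d\Lambda>0$.} Otherwise $\partial_x\mathbf 1_G=0$, so $G=Z\times\R$ where $Z$ is a locally finite union of intervals. By concavity $\Psi$ is subadditive. By symmetry, $\Psi(t'-t)=\Psi(T-t'+t)\le\Psi(t)+\Psi(t')$ for $t\le t'$. The last inequality gives $\mathcal P\geq\Psi\circ\nu$ for a single interval, and subadditivity gives it for $Z$. This contradicts \eqref{eq:neg}.

\textit{Step 2: variation in $z$.} Let $\eta:\R\to[0,1]$ be smooth, even, compactly supported and non-increasing on $[0,\infty)$. Put $g(z)=z\eta(z)$. The function $\rho g$ is of class $C^1$, so $\phi_s(z)=z+s\rho(z)g(z)$ is a diffeomorphism for small $|s|$. Let $G_s$ be the image of $G$ under $(z,x)\mapsto(\phi_s(z),x)$. By a change of variables,
\begin{align*}
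\nu(G_s)&=\int_G\phi_s'\,e^{-U(\phi_s)}\varphi\,dz\,dx,\\
\mathcal P(G_s)&=\int_{\partial^*G}\sqrt{N_z^2+c_n^2N_x^2\,(\phi_s')^2/\rho(\phi_s)^2}\;e^{-U(\phi_s)}\varphi\,d\mathcal H^1 .
\end{align*}
Both integrands change by a factor $1+O(s)$, uniformly, so we may differentiate under the integral. The derivative of $\phi_s'/\rho(\phi_s)$ at $s=0$ is $g'$. Using the Gauss--Green formula for the volume, we find
\[
\frac{d}{ds}\Big|_{0}\nu(G_s)=-\int\rho gA\,d\Lambda,\qquad
\frac{d}{ds}\Big|_{0}\mathcal P(G_s)=\int(B^2\rho g'-a^2zg)\,d\Lambda .
\]
By minimality, $\int\big(a^2zg-\Psi'(t_0)\rho gA-B^2\rho g'\big)d\Lambda=0$. Now $gA\le|z|\eta$, $B^2g'\le\eta$ and $\Psi'(t_0)=a^2z_0/\rho_0\geq0$. Since $|z|-z_0\rho/\rho_0=(|z|-z_0)/\rho_0$, we get
\[
\int\eta\,\Big[a^2|z|\,\frac{|z|-z_0}{\rho_0}-\rho\Big]d\Lambda\le0 .
\]
The expression in brackets is bounded below and grows quadratically. Let $\eta\uparrow1$. By Fatou's lemma $\rho\in L^2(\Lambda)$, and the inequality holds with $\eta=1$. In terms of $X=\rho/\rho_0$ it reads
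\[
\int\Big[(X-\rho_0^{-1})(X-1)-\frac{\beta^2}{a^2}X\Big]d\Lambda\le0 .
\]
Define $Y>0$ by $Y^2=\int X^2d\Lambda/\Lambda(\R^2)$. The $\Lambda$-average of $X$ is at most $Y$, and the linear term above has a negative coefficient. Hence
\begin{equation}\label{eq:Y}
(Y-\rho_0^{-1})(Y-1)\le\frac{\beta^2}{a^2}\,Y .
\end{equation}

\textit{Step 3: variation in $x$.} For $0<s\le1/2$ and $y\in\R$ let
\[
G_{s,y}=\big\{(z,x):(z,\sqrt{1-s^2}\,x+sy)\in G\big\},
\]
and let $\varphi_{s,y}$ be the Gaussian density with mean $sy$ and variance $1-s^2$. Then
\[
\nu(G_{s,y})=\int_G\frac{\varphi_{s,y}}{\varphi}\,d\nu,\qquad
\mathcal P(G_{s,y})=\int\sqrt{1-s^2B^2}\;\frac{\varphi_{s,y}}{\varphi}\,d\Lambda .
\]
Since $\int\varphi_{s,y}\,d\gamma(y)=\varphi$, the function $h_s(y)=\nu(G_{s,y})-t_0$ has $\gamma$-mean zero, and
\[
\int\mathcal P(G_{s,y})\,d\gamma(y)\le\mathcal P(G)-\frac{s^2}2\int B^2d\Lambda .
\]
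We have $|h_s(y)|\le T\|\varphi_{s,y}-\varphi\|_{L^1}\le Cs(1+|y|)$. Also $h_s(y)/s\to My$ as $s\to0$, where $M=\int_Gx\,d\nu$. As $\Psi$ is bounded and of class $C^2$ near $t_0$, dominated convergence gives
\[
\int\Psi(\nu(G_{s,y}))\,d\gamma(y)=\Psi(t_0)+\frac{s^2}{2}\Psi''(t_0)M^2+o(s^2).
\]
The minimality of $G$ therefore implies $\int B^2d\Lambda\le|\Psi''(t_0)|M^2$.

Next, $x\varphi=-\varphi'$ and the Gauss--Green formula give $M=c_n^{-1}\int\rho B\,d\Lambda$. The cut-off needed here can be removed because $\rho\in L^1(\Lambda)$. By the Cauchy--Schwarz inequality, Step 1, \eqref{eq:Psi} and \eqref{eq:neg},
\[
c_n^2\le|\Psi''(t_0)|\int\rho^2d\Lambda=a^2Y^2\,\frac{\Lambda(\R^2)}{\Psi(t_0)}<a^2Y^2 .
\]

\textit{Step 4: conclusion.} We have $Y>c_n/a>1$ and $\rho_0\geq1$, so \eqref{eq:Y} gives $(Y-1)^2/Y\le\beta^2/a^2$. The left-hand side is strictly increasing for $Y\geq1$. Hence $a(c_n-a)^2<c_n\beta^2$, which contradicts admissibility.
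\end{proof}

\subsection{Comparison with the model}

Let $\sigma$ be the uniform probability measure on $S^{n-1}$. We use the sharp form of Bobkov's inequality on the sphere, due to Barthe and Maurey \cite{BM}: for smooth $F:S^{n-1}\to[0,1]$,
\begin{equation}\label{eq:BM}
I\Big(\int F\,d\sigma\Big)\le\int\sqrt{I(F)^2+c_n^{-2}|\nabla_SF|^2}\,d\sigma .
\end{equation}
They derive it from the equivalent statement that a set of measure $t$ has boundary measure at least $c_nI(t)$. On the circle that statement is immediate, since $c_2\max I=1/\pi$.

The next lemma is a form of symmetrization in the angular variable (compare \cite{BM,MHH}). For $u:(0,\infty)\to(0,1)$ of class $C^1$, and for $\xi\in L^1(m\,dr)$, set
\[
\mathcal B(u)=\int_0^\infty\sqrt{u'^2+c_n^2I(u)^2/r^2}\;m\,dr,\qquad \mu_\xi(E)=\int_E\xi(|x|)\,d\mu .
\]

\begin{lemma}\label{lem:slices}
Let $\mu\in\mathcal F_n(a,\beta)$ and $P(E)<\infty$. There are $C^1$ functions $u_i:(0,\infty)\to(0,1)$ such that $\limsup\mathcal B(u_i)\le P(E)$ and $\int u_i\xi m\,dr\to\mu_\xi(E)$ for all $\xi\in L^1(m\,dr)$.
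\end{lemma}

\begin{proof}
Multiply $\mathbf 1_E$ by a cut-off function with gradient bounded by $1$, mollify, and compose with an affine map close to the identity. Since $f$ is continuous and $\mu$ is finite, this produces smooth $F_i:\R^n\to(0,1)$ with $F_i\to\mathbf 1_E$ a.e.\ and $\limsup\int|\nabla F_i|\,d\mu\le P(E)$. Let $u_i(r)=\int F_i(r\omega)\,d\sigma(\omega)$. By \eqref{eq:BM}, on each sphere
\[
c_nI(u_i)\le c_n\int I(F_i)\,d\sigma+\int|\nabla_SF_i|\,d\sigma .
\]
As $|\nabla F_i|^2=(\partial_rF_i)^2+r^{-2}|\nabla_SF_i|^2$, Minkowski's inequality gives
\[
\mathcal B(u_i)\le\int|\nabla F_i|\,d\mu+c_n\int\frac{I(F_i)}{|x|}\,d\mu .
\]
Since $n\geq2$, the function $1/|x|$ is $\mu$-integrable. Both claims follow by dominated convergence.
\end{proof}

We now match the radial density with that of the model. Define $z(r)$ by
\begin{equation}\label{eq:z}
m(r)=m_*e^{-U(z(r))},\qquad \operatorname{sign}z(r)=\operatorname{sign}(r-r_*).
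\end{equation}
Each of $W$ and $U$ has a single critical point, which is a non-degenerate minimum. So $z$ is a $C^1$ diffeomorphism from $(0,\infty)$ onto $\R$, of class $C^2$ away from $r_*$, and $W'=U'(z)z'$.

\begin{lemma}\label{lem:z}
Let $\mu\in\mathcal F_n(a,\beta)$. Then \emph{(i)} $rz'\le\rho(z)$; \emph{(ii)} $z''(r)<0$ for $r\neq r_*$; \emph{(iii)} $R_{1/2}>r_*$.
\end{lemma}

\begin{proof}
(i) Let $K(y)=\int_0^y\frac{t\,dt}{a^2+\beta t}$, so that $K(a^2|z|)=U(z)$. We have
\[
\big(W-K(|w|)\big)'=\frac wr\Big(1-\frac{rw'}{a^2+\beta|w|}\Big).
\]
By \eqref{eq:growth}, $W-K(|w|)$ is minimal at $r_*$. Thus $K(|w|)\le U(z)$, that is, $|w|\le a^2|z|$. Since $w=rz'a^2z/\rho(z)$, the claim follows.

(ii) Consider
\[
\Theta=\frac{W''}{U''(z)}=-\frac{q}{a^2}\Big(\frac{\rho(z)}{r}\Big)^2 .
\]
By (i), $r(\log\rho(z))'\le\beta<1$, so $\rho(z)/r$ is strictly decreasing. Hence $\Theta$ is strictly decreasing on the interval $\{q<0\}$, which contains $(0,r_*]$, and $\Theta\le0$ elsewhere.

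Now $(W'^2)'=\Theta\,(U'(z)^2)'$. Both squares vanish at $r_*$, and $U'(z)^2$ is strictly monotone on each side of $r_*$. So $z'(r)^2=W'^2/U'(z)^2$ is a weighted average of $\Theta$ between $r_*$ and $r$. It is also positive. It follows that $z'^2<\Theta$ for $r<r_*$ and $z'^2>\Theta$ for $r>r_*$. We conclude from the identity $U'(z)z''=U''(z)(\Theta-z'^2)$.

(iii) The measure $z'm\,dr$ gives the same mass $m_*T/2$ to $(0,r_*)$ and to $(r_*,\infty)$. As $z'$ is strictly decreasing, $\mu(|x|<r_*)<\mu(|x|>r_*)$.
\end{proof}

\subsection{Extremal sets}

The following bounds are the source of both the isoperimetric inequality and its quantitative form.

\begin{proposition}\label{prop:key}
Let $\mu\in\mathcal F_n(a,\beta)$.
\begin{enumerate}[(i)]
\item Suppose that $(a,\beta)$ is admissible and let $\xi=z'/m_*$. Then $\mu_\xi(\R^n)=T$ and $P(E)\geq m_*\Psi(\mu_\xi(E))$ for every Borel set $E$, with equality for the sets $H_t$.
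\item For arbitrary $(a,\beta)$, let $\xi(r)=W'(\max(r,r_2))$, with $r_2$ as in Lemma \ref{lem:basic}. There is $\varepsilon_0>0$ such that $P(E)\geq\mu_\xi(E)$ whenever $\mu(E)+P(E)<\varepsilon_0$. Moreover $P(H_t)=\mu_\xi(H_t)$ if $R_t\geq r_2$.
\end{enumerate}
In both cases $\xi$ is positive and non-increasing.
\end{proposition}

\begin{proof}
The identities follow by direct integration. The monotonicity follows from Lemma \ref{lem:z}(ii) and Lemma \ref{lem:basic}(ii).

(i) Given $u:(0,\infty)\to(0,1)$ of class $C^1$, write $u(r)=v(z(r))$ and let $G=\{(z,x):x<\Phi^{-1}(v(z))\}$. Then $\nu(G)=\int u\xi m\,dr$. By \eqref{eq:z} and Lemma \ref{lem:z}(i),
\[
\mathcal B(u)\geq m_*\int_\R\sqrt{v'^2+c_n^2I(v)^2/\rho^2}\;e^{-U}dz=m_*\mathcal P(G).
\]
Apply Proposition \ref{prop:model} and then Lemma \ref{lem:slices}.

(ii) Since $W'(0^+)=-\infty$, there is $r_0<r_*$ such that $-W'\geq\xi$ on $(0,r_0]$. Let $\psi$ be equal to $\pi$ on $(0,r_0]$, equal to $0$ on $[r_2,\infty)$, and affine in between. Let $\chi=\cos\psi$, which is of class $C^1$. The function $\chi W'-\chi'-\xi$ is non-negative outside $(r_0,r_2)$ and Lipschitz on $[r_0,r_2]$. On that interval $\sin\psi$ is comparable to the distance to the endpoints. So for $L$ large enough
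\[
\chi W'-\chi'+Lc_n\frac{\sin\psi}{r}\geq\xi\qquad\text{on }(0,\infty).
\]
For any $u$ as in (i), $\max_{[r_0,r_2]}u\le C\big(\int um\,dr+\mathcal B(u)\big)$. Also $I(t)/t\to\infty$ as $t\to0$. So there is $\varepsilon_0>0$ such that $\int um\,dr+\mathcal B(u)<\varepsilon_0$ implies $I(u)\geq Lu$ on $[r_0,r_2]$. In that case
\begin{align*}
\mathcal B(u)&\geq\int\Big(\chi u'+c_n\sin\psi\,\frac{I(u)}r\Big)m\,dr\\
&\geq\int u\Big(\chi W'-\chi'+Lc_n\frac{\sin\psi}r\Big)m\,dr\geq\int u\xi m\,dr .
\end{align*}
The integration by parts has no boundary terms because $m$ vanishes at $0$ and at infinity. Lemma \ref{lem:slices} concludes the proof.
\end{proof}

For a positive non-increasing $\xi\in L^1(m\,dr)$ we introduce the convex function
\[
\tau(t)=\mu_\xi(H_t)=\int_0^t\xi(R_h)\,dh,\qquad \tau(0)=0 .
\]
If $\mu(E)=p$, then
\begin{equation}\label{eq:bathtub}
\mu_\xi(E)-\tau(p)=\int_{E\triangle H_p}\big|\xi(|x|)-\xi(R_p)\big|\,d\mu .
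\end{equation}
This is the usual Hardy--Littlewood argument for changing the volume weight by a monotone factor; see for instance \cite{ABCMP}.

We now fix $p_0$. If $(a,\beta)$ is admissible, let $p_0=1/2$. Otherwise choose $p_0\in(0,1/2)$ so small that $R_{p_0}>r_2$ and $p_0+j(p_0)\le\varepsilon_0/2$.

\begin{theorem}[Extremal sets]\label{th:iso}
Let $\mu\in\mathcal F_n(a,\beta)$ and $\mu(E)=p\in(0,p_0]$. Then $P(E)\geq j(p)$. Equality holds if and only if $E=H_p$, or $p=1/2$ and $E=H_{1/2}^c$.
\end{theorem}

\begin{proof}
In the admissible case take $\xi$ from Proposition \ref{prop:key}(i); it is strictly decreasing. By \eqref{eq:bathtub}, $\mu_\xi(E)\geq\tau(p)$ and $\mu_\xi(E^c)\geq\tau(1-p)\geq\tau(p)$. Outside the listed cases both volumes exceed $\tau(p)$. Their sum is $T$, and $\Psi$ is symmetric and strictly increasing on $[0,T/2]$. Since $j(p)=m_*\Psi(\tau(p))$, the result follows.

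In the other case take $\xi$ from Proposition \ref{prop:key}(ii). Here $\tau(p)=j(p)$ and $p+j(p)\le\varepsilon_0/2$, so
\begin{equation}\label{eq:small}
P(E)-j(p)\geq\min\big\{\varepsilon_0/2,\ \mu_\xi(E)-\tau(p)\big\}.
\end{equation}
As $R_p>r_2$, the integrand in \eqref{eq:bathtub} is positive almost everywhere.
\end{proof}

\subsection{Example of a mixture of two scales}\label{sec:example}

In contrast with the line, log-convexity alone does not make centered balls or their complements extremal when $n\geq2$. Take $\mu\in\mathcal F_n(a,\beta)$ with $(a,\beta)$ admissible. Let $\mu_L$ be the measure with profile $\frac12f(r)+\frac12L^{-n}f(r/L)$. It is radial log-convex, since a sum of log-convex functions is log-convex. Let $m_L$ be its radial density. As $L\to\infty$, locally uniformly in $r>0$,
\[
2L\,m_L(Lr)=Lm(Lr)+m(r)\to m(r),\qquad \mu_L(|x|>Lr)\to\tfrac12\mu(|x|>r).
\]
We compare three sets of $\mu_L$-measure $3/8$, multiplying their perimeters by $2L$. For the centered ball the result tends to infinity. For the complement of a centered ball it tends to $j(3/4)$. For the centered annulus of inner radius $\varepsilon L$ it tends to $j(1/4)$, when $L\to\infty$ and then $\varepsilon\to0$. Theorem \ref{th:iso}, applied to $H_{3/4}^c$, gives $j(1/4)<j(3/4)$. So the annulus has the least perimeter of the three for small $\varepsilon$ and large $L$.

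\section{Quantitative isoperimetric inequality}\label{sec:quant}

For a Borel set $E$ of measure $p\in(0,1/2]$ we define the deficit and the asymmetry by
\[
\delta(E)=P(E)-j(p),\qquad\lambda(E)=\mu(E\triangle H_p)\in[0,2p].
\]
Sets of larger measure are handled through their complements. For $p=1/2$ the asymmetry used in \cite{FPR} is $\min(\lambda,1-\lambda)$. The lower bounds on the deficit below remain true with that convention.

\subsection{A preliminary reduction}

Let $\xi\in L^1(m\,dr)$ be positive and non-increasing. For $0\le s\le p\le1/2$ set
\[
\Delta(p,s)=\tau(p+s)+\tau(p-s)-2\tau(p).
\]

\begin{lemma}\label{lem:rearr}
Let $\mu$ be radial log-convex on $\R^n$, $n\geq1$. If $E$ has measure $p\le1/2$ and asymmetry $\lambda$, then
\begin{align*}
\mu_\xi(E)-\tau(p)&\geq\Delta\big(p,\tfrac\lambda2\big),\\
\mu_\xi(E^c)-\tau(p)&\geq\tau\big(\tfrac\lambda2\big)+\tau\big(1-\tfrac\lambda2\big)-2\tau(p)
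\geq\Delta\big(\tfrac12,\tfrac{1-\lambda}2\big)+(1-2p)\,\tau\big(\tfrac12\big).
\end{align*}
\end{lemma}

\begin{proof}
By monotonicity of $\xi$, a subset of $H_p$ of measure $h$ has $\mu_\xi$-measure at least $\tau(h)$. A subset of $H_p^c$ of measure $h$ has $\mu_\xi$-measure at least $\tau(p+h)-\tau(p)$. Put $s=\lambda/2$. The parts of $E$ in $H_p$ and in $H_p^c$ have measures $p-s$ and $s$, and those of $E^c$ have measures $s$ and $1-p-s$. This gives the first two inequalities. The last one is $\tau(p)\le2p\,\tau(1/2)$, which holds by convexity.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\mu\in\mathcal F_n(a,\beta)$, $r_1>r_*$ and $\theta>0$. Suppose that, on $[r_1,\infty)$, the function $r^\theta\xi(r)$ is non-increasing and $\xi\geq\theta W'$. Then $\Delta(p,s)\geq c\,s^2/(pR_p)$ whenever $R_p\geq r_1$.
\end{lemma}

\begin{proof}
Let $0<h<p$. Since $m$ decreases beyond $r_*$, we have $h\le j(p)(R_{p-h}-R_p)$. Thus $R_{p-h}/R_p\geq1+y$ with $y=h/(R_pj(p))$. By Lemma \ref{lem:basic}(iii), $y\asymp h/(p\,w(R_p))$, and in particular $y\le C$. Therefore
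\[
\xi(R_p)-\xi(R_{p-h})\geq\xi(R_p)\big(1-(1+y)^{-\theta}\big)\geq c\,\frac{w(R_p)}{R_p}\,y\geq\frac{c\,h}{pR_p}.
\]
It remains to note that $\Delta(p,s)\geq\int_0^s\big(\xi(R_p)-\xi(R_{p-h})\big)dh$.
\end{proof}

\subsection{Estimates on the deficit}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $n\geq2$ and $\mu\in\mathcal F_n(a,\beta)$. There exist $c>0$ and $p_0\in(0,1/2]$, depending only on $\mu$, such that every Borel set $E\subset\R^n$ of measure $p\in(0,p_0]$ and asymmetry $\lambda$ satisfies
\begin{equation}\label{eq:main}
\delta(E)\geq\frac{c}{pR_p}\,\big[(1-\lambda)^2+(1-2p)\big]\lambda^2 .
\end{equation}
If $(a,\beta)$ is admissible, one can take $p_0=1/2$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] By Proposition \ref{prop:ex} the theorem applies to both families of examples, with $p_0=1/2$ under \eqref{eq:ranges}. The coefficient $1/(pR_p)$ is of order $p^{1/\alpha-1}$ for the Cauchy measures, and of order $p^{-1}(\log\frac1p)^{-1/b}$ for the sub-exponential ones.
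\item[(b)] If $pR_p$ is bounded, then \eqref{eq:FPR} holds for $p\le p_0$ with a constant independent of $p$. This is the case for $\alpha\geq1$ and for every $b\in(0,1)$.
\item[(c)] We have not tracked the dependence of $c$ on $\mu$, and in particular on $n$.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $p_0$ be as in Theorem \ref{th:iso}. Put
\[
D_1=\frac{\lambda^2}{pR_p},\qquad D_2=(1-\lambda)^2+(1-2p).
\]
Since $D_1\le2/R_{1/2}$ and $D_2\le2$, it suffices to prove $\delta(E)\geq c\min(D_1,D_2)$.

Suppose first that $(a,\beta)$ is admissible, and let $\xi=z'/m_*$. We check the assumptions of Lemma \ref{lem:gap} with $r_1=R_{1/2}$, which exceeds $r_*$ by Lemma \ref{lem:z}(iii). For $r>r_*$ we have $z'=W'/U'(z)\geq\beta W'/a^2$ and
\[
-\frac{r\xi'}{\xi}=\frac qw+\frac{rU''(z)z'}{U'(z)}\geq\frac qw .
\]
The left-hand side is continuous and positive by Lemma \ref{lem:z}(ii). By Lemma \ref{lem:basic}(ii) it is therefore bounded away from $0$ on $[r_1,\infty)$. Lemmas \ref{lem:rearr} and \ref{lem:gap} now give
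\[
\mu_\xi(E)-\tau(p)\geq cD_1,\qquad\mu_\xi(E^c)-\tau(p)\geq cD_2 .
\]
Let $y=\min\{\mu_\xi(E),\mu_\xi(E^c)\}\in[\tau(p),T/2]$, and note that $\tau(p)\le\tau(1/2)<T/2$. By Proposition \ref{prop:key}(i) and the concavity of $\Psi$,
\[
\delta(E)\geq m_*\big(\Psi(y)-\Psi(\tau(p))\big)\geq m_*\,\frac{\Psi(T/2)-\Psi(\tau(1/2))}{T/2-\tau(1/2)}\,\big(y-\tau(p)\big).
\]
The fraction is a positive constant, so $\delta(E)\geq c\min(D_1,D_2)$.

If $(a,\beta)$ is not admissible, take $\xi$ from Proposition \ref{prop:key}(ii). On $(r_2,\infty)$ we have $\xi=W'$ and $-r\xi'/\xi=q/w\geq\theta$, so Lemma \ref{lem:gap} applies with $r_1=r_2$. By \eqref{eq:small} and Lemma \ref{lem:rearr}, $\delta(E)\geq\min(\varepsilon_0/2,cD_1)$. This is enough, because $D_1$ is bounded.
\end{proof}

The next statement shows that \eqref{eq:main} has the right order near both extremal shapes, uniformly in $p$.

\begin{proposition}\label{prop:sharp}
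Let $\mu\in\mathcal F_n(a,\beta)$. There are $C,\varepsilon_1>0$ with the following property. Let $0<p\le1/2$, and let either $0\le\lambda\le\varepsilon_1p$ or $1-\varepsilon_1\le\lambda\le2p$. Then some set $E$ of measure $p$ and asymmetry $\lambda$ satisfies
\[
\delta(E)\le\frac{C}{pR_p}\,\big[(1-\lambda)^2+(1-2p)\big]\lambda^2 .
\]
\end{proposition}

\begin{proof}
Fix $t_1>1/2$ with $R_{t_1}>r_*$. For $0\le\varepsilon\le t/2$ and $t+\varepsilon\le t_1$, consider
\[
E_{t,\varepsilon}=\{r\omega:\ \omega\in S^{n-1},\ r>R_{t+\varepsilon\omega_1}\}.
\]
This set has measure $t$. Writing $h=t+\varepsilon\omega_1$ and using $dR_h/dh=-1/j(h)$, we get
\[
P(E_{t,\varepsilon})=\int\sqrt{j(h)^2+\varepsilon^2|\nabla_S\omega_1|^2/R_h^2}\,d\sigma\le\int\Big(j(h)+\frac{\varepsilon^2}{2R_h^2j(h)}\Big)d\sigma .
\]
We have $j''(h)=q(R_h)/(R_h^2j(h))$ and $q\le w$. By Lemma \ref{lem:basic}(iii), both $j''(h)$ and $1/(R_h^2j(h))$ are at most $C/(hR_h)$ for $h\le t_1$. The same lemma gives $|d\log R_h/d\log h|\le C$, so $hR_h\asymp tR_t$ for $|h-t|\le\varepsilon$. Taylor's formula yields
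\[
P(E_{t,\varepsilon})\le j(t)+\frac{C\varepsilon^2}{tR_t}.
\]

In the first case take $E=E_{p,\varepsilon}$, whose asymmetry is $\varepsilon\int|\omega_1|\,d\sigma$. In the second case take $E=E_{1-p,\varepsilon}^c$. Then $1-\lambda(E)=\int|1-2p+\varepsilon\omega_1|\,d\sigma$. This equals $1-2p$ at $\varepsilon=0$ and is at least $\varepsilon\int|\omega_1|\,d\sigma$. So the prescribed asymmetry is reached for some $\varepsilon\le C(1-\lambda)$, and
\[
\delta(E)\le j(1-p)-j(p)+C\varepsilon^2\le C\big[(1-2p)+(1-\lambda)^2\big].
\]
Here $\lambda^2/(pR_p)\asymp1$. In both cases the restrictions on $t$ and $\varepsilon$ hold if $\varepsilon_1$ is small.
\end{proof}

\subsection{The case of the line}

For $n=1$ no model is needed, and Lemma \ref{lem:rearr} gives an explicit bound.

\begin{theorem}\label{th:line}
Let $\mu$ be any radial log-convex probability measure on $\R$. If $E$ has measure $p\in(0,1/2]$ and asymmetry $\lambda$, then
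\begin{equation}\label{eq:line}
\delta(E)\geq\min\Big\{j\big(p+\tfrac\lambda2\big)+j\big(p-\tfrac\lambda2\big),\ j\big(\tfrac\lambda2\big)+j\big(1-\tfrac\lambda2\big)\Big\}-2j(p).
\end{equation}
If $E$ contains no neighborhood of $0$ (up to null sets), the minimum can be replaced by its first entry.
\end{theorem}

\begin{proof}
Let $\xi=-f'/f$, with $f'$ the right derivative. This function is positive and non-increasing, and $\tau=j$. We may assume that $E$ is a locally finite union of intervals with disjoint closures. Suppose that $E$ contains no neighborhood of $0$. Then each interval lies on one side of $0$, and its $\mu_\xi$-measure is at most the value of the density at its endpoint nearest to $0$. Hence $P(E)\geq\mu_\xi(E)$. Otherwise the same argument gives $P(E)\geq\mu_\xi(E^c)$. Now apply Lemma \ref{lem:rearr}.
\end{proof}

\begin{remark}
This contains both parts of the main theorem of \cite{FPR}, which is stated in terms of $J(t)=j(2t)/2$, with $J\in C^2(0,1/2)$.
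\begin{itemize}
\item[(a)] Let $M(p)=\inf_{[p/2,1/2)}J''$. Then $j''\geq M(p)/2$ on $[p,1)$. Comparing $j$ with its tangent at $p$, we deduce from \eqref{eq:line} that
\[
\delta(E)\geq\min\Big\{\frac{M(p)}{16}\lambda^2,\ J'\big(\tfrac p2\big)(1-2p)+\frac{M(p)}{16}(1-\lambda)^2\Big\}.
\]
So \eqref{eq:FPR} holds with $c(p)=\min\{M(p)/32,J'(p/2)\}$, which is at least the constant of \cite{FPR}.
\item[(b)] If $J'$ is concave and $E$ contains no neighborhood of $0$, we get $\delta(E)\geq J''(1/2^-)\lambda^2/8$. In \cite{FPR} the constant is $\varepsilon J''(1/2^-)/32$, under the further assumptions $J'(0^+)=0$ and $J(t)\geq(2+\varepsilon)J(t/2)$ with $0<\varepsilon<1$.
\item[(c)] For the Cauchy measures on the line $j(t)=\alpha t^{1+1/\alpha}$. Then \eqref{eq:line} gives \eqref{eq:FPR} with $c(p)\asymp p^{1/\alpha-1}$ for every $\alpha>0$, whereas the constant of \cite{FPR} is $O(p^{1/\alpha})$.
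\end{itemize}
\end{remark}

\section{Functional forms}\label{sec:fun}

As in \cite[Section 5]{FPR}, the estimate on sets can be integrated over level sets. It then gives a remainder term in the weak Cheeger inequality of Bobkov \cite{Bo}.

For $u:\R^n\to[0,1]$ let $p(h)=\mu(u>h)$. Let $u^\#$ be the radial function with level sets $\{u^\#>h\}=H_{p(h)}$, where $H_0=\emptyset$. Set
\[
N(u)=\int_{\{h>0\,:\,p(h)>0\}}p(h)R_{p(h)}\,dh,\qquad
\Gamma_\mu(s)=\sup_{s\le t\le1/2}\frac{t-s}{j(t)}\quad(0<s<\tfrac12).
\]

\begin{corollary}
Let $\mu$, $c$ and $p_0$ be as in Theorem \ref{th:main}. Let $u:\R^n\to[0,1]$ be locally Lipschitz, with $0<\bar p:=\mu(u>0)\le p_0$. Then, for $0<s<1/2$,
\[
\int u\,d\mu+c\,(1-2\bar p)\,\frac{\Gamma_\mu(s)}{N(u)}\Big(\int|u-u^\#|\,d\mu\Big)^2\le\Gamma_\mu(s)\int|\nabla u|\,d\mu+s .
\]
\end{corollary}

\begin{proof}
Let $\lambda(h)$ be the asymmetry of $\{u>h\}$. All integrals in $h$ are taken over the levels $h>0$ with $p(h)>0$. By the coarea formula and Theorem \ref{th:main},
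\[
\int|\nabla u|\,d\mu\geq\int j(p(h))\,dh+c(1-2\bar p)\int\frac{\lambda(h)^2}{p(h)R_{p(h)}}\,dh .
\]
Since $\int\lambda(h)\,dh=\int|u-u^\#|\,d\mu$, the Cauchy--Schwarz inequality bounds the last integral from below by $(\int|u-u^\#|\,d\mu)^2/N(u)$. Finally $p(h)\le s+\Gamma_\mu(s)j(p(h))$ and $\int p(h)\,dh=\int u\,d\mu$.
\end{proof}

\end{document}
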